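\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sel}{\mathrm{Sel}\,\Gamma_{\gamma}}

\title[Integro-differential sweeping process: a short proof]
{A short existence proof for integro-differential prox-regular sweeping
processes with Lipschitz multivalued perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Haddad, Gaouir and Thibault proved that an integro-differential prox-regular
sweeping process in a separable Hilbert space remains solvable when it is
perturbed by a Lipschitz multimapping with closed nonconvex values. We give a
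short proof of their theorem, with the same hypotheses and the same estimates.
All the perturbations are handled by one iteration. A linear Gronwall
inequality bounds first the maximum of the iterates and then the sum of their
increments. No fixed point theorem is used, and the well-posedness of the
single-valued integro-differential process is a by-product instead of a
prerequisite.
\end{abstract}

\keywords{Sweeping process, prox-regular set, Lipschitz multimapping, Volterra
integral, successive approximations}

\maketitle

\section{Introduction}

Given closed subsets $C(t)$ of a Hilbert space $H$, indexed by
$t\in I:=[T_0,T]$, the sweeping process is the Cauchy problem
\[
 -\dot x(t)\in N_{C(t)}x(t),\qquad x(T_0)=x_0\in C(T_0).
\]
Moreau \cite{More} showed that it is well posed for convex sets, and Colombo and
Goncharov \cite{CG} treated prox-regular sets. Edmond and Thibault \cite{ET}
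allowed a Lipschitz single-valued perturbation. Their starting point was the
process
\begin{equation}\label{eq-forced}
 -\dot x(t)\in N_{C(t)}x(t)+h(t),
\end{equation}
whose integrable forcing term $h$ does not depend on the state.

Perturbations with memory came later. After the work of Colombo and Kozaily
\cite{CK} on a particular case, Bouach, Haddad and Thibault \cite{BHT} proved by
semi-discretization the well-posedness of
\begin{equation}\label{eq-volterra}
 -\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_{T_0}^t f_2(t,s,x(s))\,ds .
\end{equation}
Vilches \cite{Vil}, and then Godoy, Torres-Valdebenito and Vilches \cite{GTV},
deduced it from that of \eqref{eq-forced} by means of a truncation, a change of
time and a fixed point theorem for history-dependent operators. Haddad, Gaouir
and Thibault \cite[Theorem 3.3]{HGT} obtained a solution, with explicit
estimates, of
\begin{equation}\label{eq-main}
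 \begin{cases}
 -\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_{T_0}^t f_2(t,s,x(s))\,ds
   +F(t,x(t))\quad\text{a.e.},\\
 x(T_0)=x_0,
 \end{cases}
\end{equation}
where $F(t,\cdot)$ is Lipschitz with closed, possibly nonconvex, values. Such
multimappings had been added to subdifferentials in \cite{Tol} and to maximal
monotone operators in \cite{CS}. The recent papers of Jourani, Narv\'aez and
Vilches \cite{JNV1,JNV2} weaken the Lipschitz condition on $F$, but they need
compactness assumptions and so do not cover the theorem of \cite{HGT}.

The proof in \cite{HGT} has three layers. The first is the well-posedness
theorem of \cite{BHT} with its a priori bounds. The second is a stability
theorem for \eqref{eq-volterra}, based on a nonlinear Gronwall inequality. The
third is an iteration of Filippov type, which solves a problem of the form
\eqref{eq-volterra} at each step and bounds each increment by an explicit
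expression with factorials. The contraction principle of Covitz and Nadler
\cite{CN} is a customary substitute for such an iteration, but using it for the
third layer leaves the other two in place.

The aim of this paper is to replace the three layers by one. We freeze $f_1$,
$f_2$ and $F$ together, so that each step only solves \eqref{eq-forced}, and we
do not look for the rate at which the increments decay. Each increment is
controlled by the preceding one, hence their \emph{sum} is controlled by itself,
and the linear Gronwall inequality bounds it. This single bound gives the
convergence of the trajectories, the convergence of the selections of $F$, and
the estimate of \cite{HGT}. Apart from basic integration theory, we quote only
the solvability of \eqref{eq-forced} and the measurable selection theorem. They
are stated in Section \ref{sect-prel}, and the proof is in Section
\ref{sect-main}.

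Several ingredients are borrowed. The rule for choosing the successive
selections is Filippov's \cite{Fil}, as in \cite{Tol,HGT}. Freezing $f_1$ and
$f_2$ to return to \eqref{eq-forced} is done, for $F=\{0\}$, in \cite{Vil,GTV}.
Applying Gronwall's inequality to the maximum of finitely many Picard iterates
is usual for stochastic equations (see, e.g., \cite[Chapter 2]{Mao}), and
bounding the total length of an iteration is in the spirit of the classical
method of majorants. Our contribution is to combine these devices into a direct
proof for \eqref{eq-main}.

\section{Preliminaries}\label{sect-prel}

In all that follows $H$ is a separable real Hilbert space with closed unit ball
$\B$, and $I=[T_0,T]$, with $T_0<T$, carries its Lebesgue $\sigma$-field
$\mathcal L(I)$. We often omit the variable $t$, and for $\rho\in L^1(I,\R)$ we
write
\[
 (J\rho)(t):=\int_{T_0}^t\rho(s)\,ds .
\]

Let $S\subset H$ be nonempty and closed. The \emph{proximal normal cone} $N_Sx$
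at $x\in S$ consists of the vectors $\varsigma$ such that $x$ is a nearest point
of $S$ to $x+\tau\varsigma$ for some $\tau>0$; it is empty if $x\notin S$. The
set $S$ is \emph{$R$-prox-regular}, where $0<R\le+\infty$, if every
$\tau\in\,]0,R[$ has this property whenever $x\in S$ and
$\varsigma\in N_Sx\cap\B$ (see \cite{PRT}). Expanding
$\tau^2\le\|x+\tau\varsigma-y\|^2$ for a unit normal $\varsigma$ and letting
$\tau\uparrow R$, one gets, with $1/\infty=0$,
\begin{equation}\label{eq-prox}
 \langle\varsigma,y-x\rangle\le\frac{\|\varsigma\|}{2R}\,\|y-x\|^2
 \qquad\text{for all } x,y\in S,\ \varsigma\in N_Sx .
\end{equation}

The first result we quote is \cite[Proposition 1]{ET}; see also
\cite[Proposition 4.1]{BHT}.

\begin{proposition}\label{prop-ET}
Let the sets $C(t)\subset H$, $t\in I$, be nonempty, closed and
$R$-prox-regular, and let $\upsilon:I\to\R$ be an absolutely continuous function
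with
\begin{equation}\label{eq-var}
 |d(y,C(t))-d(y,C(s))|\le|\upsilon(t)-\upsilon(s)|
 \qquad\text{for all } y\in H,\ s,t\in I .
\end{equation}
For every $\xi\in C(T_0)$ and $h\in L^1(I,H)$ there is exactly one absolutely
continuous $x:I\to H$ which satisfies $x(T_0)=\xi$ and \eqref{eq-forced} a.e.
Moreover,
\begin{equation}\label{eq-speed}
 \|\dot x+h\|\le|\dot\upsilon|+\|h\|\qquad\text{a.e. on } I.
\end{equation}
\end{proposition}

We denote this solution by $X(\xi,h)$. It satisfies $x(t)\in C(t)$ for every
$t\in I$, because $t\mapsto d(x(t),C(t))$ is continuous and vanishes a.e.

A multimapping $\Gamma:I\rightrightarrows H$ with nonempty closed values is
\emph{measurable} when $d(w,\Gamma(\cdot))$ is measurable for each $w\in H$.
Recall also that a Carath\'eodory mapping, that is, one which is measurable in
its first variable and continuous in its second variable $w\in H$, is jointly
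measurable. The second result we quote is the von Neumann--Aumann selection
theorem \cite[Theorem III.22]{CV}.

\begin{theorem}\label{theo-sel}
If $E\in\mathcal L(I)\otimes\mathcal B(H)$ and $\{w:(t,w)\in E\}\neq\emptyset$
for every $t\in I$, then there is a measurable $z:I\to H$ with $(t,z(t))\in E$
for every $t\in I$.
\end{theorem}

We use Gronwall's inequality in the form of \cite[Lemma 3.2]{BHT}, and we
include its proof.

\begin{lemma}\label{lem-gron}
Let $\rho:I\to\R_+$ be absolutely continuous and let $p,\ell\in L^1(I,\R_+)$. If
$\dot\rho\le p+\ell\,(\rho+J\rho)$ a.e., then for all $t\in I$
\[
 \rho(t)\le\rho(T_0)\exp\Big(\int_{T_0}^t(\ell+1)\Big)
 +\int_{T_0}^t p(s)\exp\Big(\int_s^t(\ell+1)\Big)ds .
\]
\end{lemma}

\begin{proof}
The function $w:=\rho+J\rho$ satisfies $\rho\le w$, $w(T_0)=\rho(T_0)$ and
$\dot w\le p+(\ell+1)w$ a.e. Multiply the last inequality by $e^{-J(\ell+1)}$
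and integrate.
\end{proof}

\section{Main Results}\label{sect-main}

We call $\mathcal P(x_0,F)$ the problem \eqref{eq-main}, and $\mathcal P(x_0,z)$
the same problem with a mapping $z(t)$ in place of $F(t,x(t))$. Solutions are
always understood to be absolutely continuous.

\subsection{Hypotheses on the data}

The hypotheses are those of \cite{HGT}. Put
$Q_\Delta:=\{(t,s)\in I^2:s\le t\}$. The functions
$k,\gamma,\beta_1,\beta_2,L_1^\eta,L_2^\eta$ below belong to $L^1(I,\R_+)$, and
$g$ belongs to $L^1(Q_\Delta,\R_+)$.

\medskip\noindent
$\mathcal H(C)$. The sets $C(t)$ satisfy the assumptions of Proposition
\ref{prop-ET}.

\medskip\noindent
$\mathcal H(F)$. The values of $F:I\times H\rightrightarrows H$ are nonempty and
closed, each $F(\cdot,x)$ is measurable, and for all $t\in I$ and $x,y\in H$
\[
 F(t,y)\subset F(t,x)+k(t)\|x-y\|\B,\qquad
 F(t,x)\subset\Gamma_\gamma(t):=\gamma(t)\B .
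\]

\noindent
$\mathcal H(f_1)$. The mapping $f_1:I\times H\to H$ is measurable in $t$, and
for all $t\in I$ and $\eta>0$
\begin{align*}
 \|f_1(t,x)\|&\le\beta_1(t)(1+\|x\|) &&(x\in H),\\
 \|f_1(t,x)-f_1(t,y)\|&\le L_1^\eta(t)\|x-y\| &&(x,y\in\eta\B).
\end{align*}

\noindent
$\mathcal H(f_2)$. The mapping $f_2:I^2\times H\to H$ is
$\mathcal L(I)\otimes\mathcal L(I)$-measurable in $(t,s)$, and for all
$(t,s)\in Q_\Delta$ and $\eta>0$
\begin{align*}
 \|f_2(t,s,x)\|&\le g(t,s)+\beta_2(t)\|x\|
   &&\Big(x\in\bigcup_{\tau\in I}C(\tau)\Big),\\
 \|f_2(t,s,x)-f_2(t,s,y)\|&\le L_2^\eta(t)\|x-y\| &&(x,y\in\eta\B).
\end{align*}

We write $\Sel$ for the set of measurable selections of $\Gamma_\gamma$. For a
bounded measurable selection $u$ of $C$ we put
\[
 f[u](t):=f_1(t,u(t))+\int_{T_0}^t f_2(t,s,u(s))\,ds .
\]
Since $f_1$ and $f_2$ are Carath\'eodory mappings on $I\times H$ and
$Q_\Delta\times H$, the growth conditions and Fubini's theorem show that
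$f[u]\in L^1(I,H)$. With
$\alpha(t):=\beta_1(t)+\gamma(t)+\int_{T_0}^t g(t,s)\,ds$, the hypotheses give,
a.e. on $I$,
\begin{align}
 \|f[u]\|+\gamma&\le\alpha+\beta_1\|u\|+\beta_2\,J\|u\|,\label{eq-growth}\\
 \|f[u]-f[v]\|&\le L_1^\eta\|u-v\|+L_2^\eta\,J\|u-v\|
 \qquad\text{if } \|u\|,\|v\|\le\eta \text{ on } I.\label{eq-lip}
\end{align}
For $z\in\Sel$, a mapping $x$ solves $\mathcal P(x_0,z)$ exactly when
$x=X(x_0,f[x]+z)$.

\subsection{Existence theorem}

We first compare two solutions of \eqref{eq-forced}. The computation is
standard; the zeros of the distance are handled as in \cite[Lemma 1]{Vil}.

\begin{lemma}\label{lem-comp}
Assume $\mathcal H(C)$. For $i=1,2$ let $x_i=X(\xi_i,h_i)$, and let
$\psi\in L^1(I,\R_+)$ satisfy $|\dot\upsilon|+\|h_i\|\le\psi$ a.e. Then the
absolutely continuous function $\delta:=\|x_1-x_2\|$ satisfies
\[
 \dot\delta\le\frac{\psi}{R}\,\delta+\|h_1-h_2\|\qquad\text{a.e. on } I.
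\]
\end{lemma}

\begin{proof}
By \eqref{eq-speed}, the normal vectors $\varsigma_i:=-\dot x_i-h_i$ have norm
at most $\psi$ a.e. Using \eqref{eq-prox} for each of them, we get a.e.
\[
 \delta\dot\delta
 =\langle\varsigma_2-\varsigma_1,x_1-x_2\rangle+\langle h_2-h_1,x_1-x_2\rangle
 \le\frac{\psi}{R}\,\delta^2+\|h_1-h_2\|\,\delta .
\]
Where $\delta>0$, divide by $\delta$. An interior zero of $\delta$ is a minimum,
so $\dot\delta$ vanishes there whenever it exists.
\end{proof}

We now introduce the constants of \cite{HGT}.\footnote{In \cite{HGT} the
prox-regularity constant in $K$ is printed as $r$. Also, in the condition on
$\eta$, the function $g(t,\cdot)$ is integrated there over all of $I$. For any
non-negative extension of $g$ to $I^2$, that condition implies ours.} Given
$x_0,q_0\in C(T_0)$, put $b:=2\max\{\beta_1+\gamma,\beta_2\}$ and take any
$\eta>0$ with
\begin{equation}\label{eq-eta}
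 \eta\ge\exp\Big(\int_I(b+1)\Big)
 \Big(\max\{\|x_0\|,\|q_0\|\}+\int_I(|\dot\upsilon|+2\alpha)\Big).
\end{equation}
Then set
\begin{gather*}
 \varphi:=|\dot\upsilon|+\alpha+\eta(\beta_1+\gamma)+\eta(T-T_0)\beta_2,\\
 K:=\max\Big\{L_1^\eta+\frac{\varphi}{R},\,L_2^\eta\Big\},\qquad
 \Phi:=\exp\Big(\int_I(K+1)\Big),\qquad c:=\Phi\,Jk .
\end{gather*}
Finally, take any $r_0\ge\|x_0-q_0\|$ and let
\[
 r(t):=r_0\,e^{c(t)}+\int_{T_0}^t e^{c(t)-c(s)}\gamma(s)\,ds .
\]
This is the solution of $\dot r=\gamma+\Phi kr$, $r(T_0)=r_0$. As in \cite{HGT},
this equation defines $\dot r(t)$ at every $t\in I$.

Assertion (b) below is \cite[Theorem 3.3]{HGT}. Assertion (a), which gives a
meaning to $\zeta_z$ and $q$, is due to \cite{BHT}; here it comes out of the
same proof.

\begin{theorem}\label{theo-main}
Assume $\mathcal H(C)$, $\mathcal H(F)$, $\mathcal H(f_1)$ and
$\mathcal H(f_2)$, and let $x_0,q_0\in C(T_0)$.

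\smallskip\noindent
{\rm(a)} For each $z\in\Sel$ the problem $\mathcal P(x_0,z)$ has exactly one
solution $\zeta_z$.

\smallskip\noindent
{\rm(b)} Let $q$ be the solution of $\mathcal P(q_0,0)$. There is $z\in\Sel$
such that, for all $t\in I$,
\[
 z(t)\in F(t,\zeta_z(t)),\qquad \|\zeta_z(t)-q(t)\|\le\Phi\,r(t),\qquad
 \|z(t)\|\le\dot r(t).
\]
In particular, $\zeta_z$ solves $\mathcal P(x_0,F)$.
\end{theorem}

\begin{proof}
We start from a mapping $u_0=X(q_0,h_0)$ for which either $h_0=0$ or
$h_0=f[u_0]$. The first choice is always available and will give (a). The second
means that $u_0$ solves $\mathcal P(q_0,0)$, and it will give (b).

\medskip\noindent
\textbf{Step 1. Construction of the iterates.}
For $i=0,1,\dots$ we choose a measurable $z_i:I\to H$ such that, for all
$t\in I$,
\begin{equation}\label{eq-choice}
 z_i(t)\in F(t,u_i(t))\quad\text{and, if } i\ge1,\quad
 \|z_i(t)-z_{i-1}(t)\|\le k(t)\,\delta_i(t),
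\end{equation}
where $\delta_i:=\|u_i-u_{i-1}\|$, and we put
\[
 h_{i+1}:=f[u_i]+z_i,\qquad u_{i+1}:=X(x_0,h_{i+1}).
\]
Theorem \ref{theo-sel} allows this choice. Indeed, by $\mathcal H(F)$, for each
$t$ some vector $w$ meets the requirements on $z_i(t)$. Further, $d(w,F(t,x))$
is measurable in $t$ and continuous in $(x,w)$. Hence $d(w,F(t,u_i(t)))$ is a
Carath\'eodory function of $(t,w)$, as is
$\|w-z_{i-1}(t)\|-k(t)\delta_i(t)$. So the admissible pairs $(t,w)$ form a set
in $\mathcal L(I)\otimes\mathcal B(H)$.

\medskip\noindent
\textbf{Step 2. The maximum of the iterates.}
Fix $n\ge1$ and put $m:=\max_{0\le i\le n}\|u_i\|$. For $0\le i\le n$ and for
either choice of $h_0$, \eqref{eq-growth} and \eqref{eq-speed} give a.e.
\begin{equation}\label{eq-hm}
 \|h_i\|\le\alpha+\beta_1m+\beta_2\,Jm,\qquad
 \|\dot u_i\|\le\omega:=|\dot\upsilon|+2\alpha+b\,(m+Jm).
\end{equation}
Thus $|m(t)-m(s)|\le\max_{i\le n}\|u_i(t)-u_i(s)\|\le\int_s^t\omega$ for
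$s\le t$, so $m$ is absolutely continuous and $\dot m\le\omega$ a.e. Lemma
\ref{lem-gron} and \eqref{eq-eta} yield $m\le\eta$. As $n$ is arbitrary, we have
for every $i\ge0$
\begin{equation}\label{eq-bounds}
 \|u_i\|\le\eta\ \text{ on } I,\qquad
 |\dot\upsilon|+\|h_i\|\le\varphi\ \text{ a.e. on } I.
\end{equation}

\medskip\noindent
\textbf{Step 3. The sum of the increments.}
By \eqref{eq-bounds} we may use Lemma \ref{lem-comp} with $\psi=\varphi$, as
well as \eqref{eq-lip}. Together with \eqref{eq-choice} they give, for $i\ge1$
and a.e. on $I$,
\[
 \dot\delta_i\le\frac{\varphi}{R}\,\delta_i+\|h_i-h_{i-1}\|,\qquad
 \|h_{i+1}-h_i\|\le(L_1^\eta+k)\,\delta_i+L_2^\eta\,J\delta_i .
\]
Adding these inequalities, we find that $\sigma:=\delta_1+\dots+\delta_n$
satisfies a.e.
\begin{align*}
 \dot\sigma
 &\le\|h_1-h_0\|+\Big(\frac{\varphi}{R}+L_1^\eta+k\Big)\sigma+L_2^\eta\,J\sigma\\
 &\le\|h_1-h_0\|+(K+k)(\sigma+J\sigma).
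\end{align*}
Moreover $\sigma(T_0)=\|x_0-q_0\|\le r_0$, and
$\exp\int_s^t(K+k+1)\le\Phi\,e^{c(t)-c(s)}$ for $s\le t$ because $\Phi\ge1$. The
bound given by Lemma \ref{lem-gron} does not depend on $n$, so for all $t\in I$
\begin{equation}\label{eq-length}
 \sum_{i=1}^\infty\delta_i(t)\le
 \Phi\Big(r_0\,e^{c(t)}+\int_{T_0}^t e^{c(t)-c(s)}\|h_1(s)-h_0(s)\|\,ds\Big)
 <+\infty .
\end{equation}

\medskip\noindent
\textbf{Step 4. Passage to the limit.}
By \eqref{eq-length} and \eqref{eq-choice}, the sequences $(u_i)$ and $(z_i)$
converge at every point of $I$. Their limits $x$ and $z$ are measurable, and
$x(t)\in C(t)\cap\eta\B$. Since
$d(z_i(t),F(t,x(t)))\le k(t)\|u_i(t)-x(t)\|$ and $F$ has closed values,
\[
 z(t)\in F(t,x(t))\subset\gamma(t)\B\qquad\text{for all } t\in I .
\]
Put $h:=f[x]+z$. By \eqref{eq-lip} and dominated convergence, $h_i\to h$ a.e.
Then \eqref{eq-bounds} shows that $|\dot\upsilon|+\|h\|\le\varphi$ a.e. and that
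$h_i\to h$ in $L^1(I,H)$. As $\varphi/R\le K$, Lemmas \ref{lem-comp} and
\ref{lem-gron} give, for $i\ge1$,
\[
 \sup_I\|u_i-X(x_0,h)\|\le\Phi\int_I\|h_i-h\|\longrightarrow0 .
\]
Therefore $x=X(x_0,f[x]+z)$, that is, $x$ solves $\mathcal P(x_0,z)$.

\medskip\noindent
\textbf{Step 5. Conclusion.}
(a) Let $w\in\Sel$. The multimapping $(t,x)\mapsto\{w(t)\}$ satisfies
$\mathcal H(F)$, so Steps 1--4 with $h_0=0$ produce a solution of
$\mathcal P(x_0,w)$. Any two solutions are bounded. By Lemma \ref{lem-comp} and
by \eqref{eq-lip} on a ball containing both, their distance $\delta$ satisfies
$\dot\delta\le\ell\,(\delta+J\delta)$ a.e. for some $\ell\in L^1(I,\R_+)$. Since
$\delta(T_0)=0$, Lemma \ref{lem-gron} gives $\delta=0$.

(b) Apply Steps 1--4 to $F$ with $u_0=q$ and $h_0=f[q]$. We obtain $z\in\Sel$
and $x=\zeta_z$ with $z(t)\in F(t,\zeta_z(t))$ for all $t\in I$. Now
$h_1-h_0=z_0$ has norm at most $\gamma$, so \eqref{eq-length} gives
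\[
 \|\zeta_z(t)-q(t)\|\le\sum_{i=1}^\infty\delta_i(t)\le\Phi\,r(t).
\]
Finally, $\|z\|\le\gamma\le\gamma+\Phi kr=\dot r$ on $I$.
\end{proof}

\begin{rem}
In the proof of (b), $z_0$ may be any measurable selection of
$F(\cdot,q(\cdot))$. Hence \eqref{eq-length} also provides a solution for which
the bound on $\|\zeta_z-q\|$ holds with $\|z_0\|$ in place of $\gamma$ in the
definition of $r$. As in Filippov's theorem \cite{Fil}, the distance to $q$ is
then controlled by the amount by which $q$ fails to solve the inclusion.
\end{rem}

\begin{rem}
In \cite[Remark 3.5]{HGT} the terms $f_1$ and $F$ are kept apart because
$F(t,\cdot)$ has to be bounded and globally Lipschitz. For the mere existence of
a solution of $\mathcal P(x_0,F)$, the proof above needs less. It is enough that
$F(t,x)\subset\gamma(t)(1+\|x\|)\B$ for all $x\in H$, and that the Lipschitz
inclusion in $\mathcal H(F)$ hold for $x,y\in\eta\B$, with $\eta$ as in
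\eqref{eq-eta}. Indeed, $\beta_1m$ then becomes $(\beta_1+\gamma)m$ in
\eqref{eq-hm}, which $b$ and $\varphi$ already allow for. Step 2 places
$u_0,\dots,u_n$ in $\eta\B$ before $z_n$ has to be chosen, so Step 1 can be
carried out. Steps 3 and 4 are unchanged, except that now
$\|z\|\le(1+\eta)\gamma$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BHT} A. Bouach, T. Haddad and L. Thibault, \emph{Nonconvex
integro-differential sweeping process with applications}, SIAM J. Control Optim.
\textbf{60} (2022), 2971--2995. Statements are numbered as in arXiv:2102.11987.

\bibitem{CS} C. Castaing and S. Sa\"{\i}di, \emph{Lipschitz perturbation to
evolution inclusion driven by time-dependent maximal monotone operators}, Topol.
Methods Nonlinear Anal. \textbf{58} (2021), 677--712.

\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable
Multifunctions}, Lecture Notes in Math. 580, Springer, Berlin, 1977.

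\bibitem{CG} G. Colombo and V. V. Goncharov, \emph{The sweeping processes
without convexity}, Set-Valued Anal. \textbf{7} (1999), 357--374.

\bibitem{CK} G. Colombo and C. Kozaily, \emph{Existence and uniqueness of
solutions for an integral perturbation of Moreau's sweeping process}, J. Convex
Anal. \textbf{27} (2020), 227--236.

\bibitem{CN} H. Covitz and S. B. Nadler, Jr., \emph{Multi-valued contraction
mappings in generalized metric spaces}, Israel J. Math. \textbf{8} (1970),
5--11.

\bibitem{ET} J. F. Edmond and L. Thibault, \emph{Relaxation of an optimal
control problem involving a perturbed sweeping process}, Math. Program.
\textbf{104} (2005), 347--373.

\bibitem{Fil} A. F. Filippov, \emph{Classical solutions of differential
equations with multi-valued right-hand side}, SIAM J. Control \textbf{5} (1967),
609--621.

\bibitem{GTV} M. Godoy, M. Torres-Valdebenito and E. Vilches, \emph{A
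fixed-point approach to history-dependent sweeping processes}, arXiv:2412.19210.

\bibitem{HGT} T. Haddad, S. Gaouir and L. Thibault, \emph{Lipschitz multivalued
perturbations of integro-differential prox-regular sweeping processes},
arXiv:2407.16304.

\bibitem{JNV1} A. Jourani, D. Narv\'aez and E. Vilches, \emph{Volterra sweeping
processes with multivalued perturbations under compactness conditions},
arXiv:2608.22691.

\bibitem{JNV2} A. Jourani, D. Narv\'aez and E. Vilches, \emph{A Filippov theorem
for Volterra sweeping processes with one-sided Lipschitz perturbation},
arXiv:2609.14456.

\bibitem{Mao} X. Mao, \emph{Stochastic Differential Equations and Applications},
2nd ed., Horwood, Chichester, 2007.

\bibitem{More} J. J. Moreau, \emph{Evolution problem associated with a moving
convex set in a Hilbert space}, J. Differential Equations \textbf{26} (1977),
347--374.

\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar and L. Thibault, \emph{Local
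differentiability of distance functions}, Trans. Amer. Math. Soc. \textbf{352}
(2000), 5231--5249.

\bibitem{Tol} A. A. Tolstonogov, \emph{Existence and relaxation of solutions for
a subdifferential inclusion with unbounded perturbation}, J. Math. Anal. Appl.
\textbf{447} (2017), 269--288.

\bibitem{Vil} E. Vilches, \emph{Well-posedness for integro-differential sweeping
processes of Volterra type}, arXiv:2404.07279.

\end{thebibliography}

\end{document}
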